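# Polynomial-Size Linear Descriptions of Audit Coverage Can Require Nearly $n^{4/3}$ Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In an audit game with restricted inspection resources, the defender's program has one variable for each permitted resource–target pair. A transformation of Blocki et al. removes all of these variables, but it can create exponentially many constraints. We show that keeping a small share of the variables does not always avoid this cost. Suppose that there are $n$ targets and $N$ permitted pairs, that the pairs form no cycle of length four or six, and that each resource has a target that only it can audit. Then every payoff-independent linear reformulation with $m$ inequalities has $\Omega(N/\log^9(m+n))$ variables. For an explicit family of games, polynomially many constraints therefore force $\Omega(n^{4/3}/\log^9 n)$ variables, which is tight up to the logarithmic factor. The bound also holds for linear reformulations with a sufficiently small inverse-polynomial error, and for exact reformulations with second-order cone constraints. The main tool is a rank bound for real vectors supported on a few nearly disjoint sets.

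## 1 Introduction

An organization that audits its members rarely lets every auditor inspect every case. Expertise, reporting lines and conflicts of interest decide who may inspect what. A randomized audit policy is useful only if it can be carried out under these restrictions.

Blocki et al. (2015) model this problem as a Stackelberg game with $n$ targets and $k$ inspection resources. Payoffs depend on the allocation only through the $n$ probabilities with which the targets are audited. The standard way to make these probabilities implementable adds a variable for every permitted pair of a resource and a target. The central contribution of Blocki et al. is a transformation that replaces these variables by constraints on the probabilities alone. When the constraints are polynomially many, it yields an approximation scheme, and in their experiments it gives large speedups. In general, exponentially many are needed.

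This leaves a wide middle ground unexplored. A better transformation might keep $O(n\log n)$ well-chosen variables, with no obvious meaning in the game, and use $n^{10}$ constraints. We prove that no such transformation works for all restrictions.

**Our Contributions.** We consider any linear system that replaces the allocation constraints, does not depend on the payoffs, and preserves the value of the game. Suppose that the graph of permitted pairs has $N$ edges, has no cycle of length four or six, and gives every resource a private target. We show that a system with $d$ variables and $m$ inequalities satisfies
$$d=\Omega\!\left(\frac{N}{\log^9(m+n)}\right)$$
(Theorem 1). On *every* such graph, polynomially many constraints reduce the number of variables by at most a polylogarithmic factor. On explicit graphs with $N=\Theta(n^{4/3})$, reaching $O(n^{4/3-\delta})$ variables requires $2^{\Omega(n^{\delta/9})}$ constraints (Corollary 1). No complexity assumption is used.

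The bound survives an additive error of $1/(128nN^4)$ in the value of the game. For exact descriptions, it also holds with second-order cone constraints of any dimension (Theorem 2). In the other direction, some logarithmic loss is unavoidable, and every game has an exact transformation with $O(n+nk/\log n)$ variables and polynomially many constraints (Section 4).

**Related Work.** Audit games were introduced by Blocki et al. (2013). The formulation with assignment variables comes from the work of Korzhyk, Conitzer and Parr (2010) on security games.

Our question concerns extended formulations, and we start from the slack factorization of Yannakakis (1991). Lower bounds in that area usually count *inequalities*. Examples are the bound of Rothvoß (2013) for matroids and a recent bound for spanning trees (arXiv:2612.14834). Such bounds cannot answer our question, because the assignment formulation already has only $O(nk)$ inequalities. Cevallos, Weltge and Zenklusen (2018) bound the number of *integer* variables. For continuous variables, the classical argument counts the facets that a projection can create. Our polytope has at most $2^k+2n$ facets, so that argument cannot force more than $O(n)$ variables. We know of no earlier superlinear bound on the number of variables for these polytopes when any polynomial number of constraints is allowed.

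The closest work is that of Aprile et al. (2017), who prove that stable set polytopes of bipartite graphs can need $\Omega(n\log n)$ inequalities. Our slack vectors are columns of their edge versus stable set matrix. They use subsets of the neighborhood of a vertex, and we use subsets of the second neighborhood. The two problems nevertheless differ: their polytopes have polynomial descriptions with no auxiliary variables at all.

Our rank bound follows the strategy developed for design matrices by Barak et al. (2011) and Dvir et al. (2018), which normalizes a matrix and then compares a trace with a Frobenius norm. Determinant-based normalization is familiar from operator scaling and from Forster's (2002) theorem. Their bounds require small overlaps between supports, whereas our vectors may share large parts of their supports. The use of the simple faces of second-order cones in lower bounds goes back to Fawzi (2019).

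## 2 The Audit Games Model

We use the model of Blocki et al. (2015). There are targets $T=\{t_1,\dots,t_n\}$ and resources $S=\{s_1,\dots,s_k\}$, with $k<n$. A bipartite graph $G$ joins each resource to the targets that it may audit. We write $\Gamma(\cdot)$ for neighborhoods in $G$ and $N$ for its number of edges. The probability $p_i^j$ that $s_j$ audits $t_i$ obeys the *grid constraints*
$$p_i=\sum_j p_i^j\le 1,\qquad \sum_i p_i^j\le 1,\qquad p_i^j\ge 0,\qquad p_i^j=0\ \text{ if } s_j\notin\Gamma(t_i).$$
Let $\mathcal P\subseteq[0,1]^n$ be the polytope of the resulting coverage vectors $p$.

The defender also chooses a punishment rate $x\in[0,1]$. If $t_i$ is attacked, the defender and the adversary receive, respectively,
$$p_iU_D^a(t_i)+(1-p_i)U_D^u(t_i)-ax\qquad\text{and}\qquad p_i\bigl(U_A^a(t_i)-x\bigr)+(1-p_i)U_A^u(t_i),$$
where $U_D^a\ge U_D^u$ and $U_A^u\ge U_A^a$.

**Equilibrium.** The *value* of the game is the defender's maximum utility over $p\in\mathcal P$, $x\in[0,1]$, and best responses of the adversary.

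**Transformations.** A *transformation* of $G$ is a nonempty polyhedron $\mathcal Q\subseteq\mathbb R^d$, given by $m$ linear inequalities and any number of equations, whose first $n$ coordinates form a vector $p\in[0,1]^n$. It is *exact* if its projection onto these coordinates is $\mathcal P$. It is *$\epsilon$-accurate* if using it in place of the grid constraints changes the value by at most $\epsilon$, for $a=1$ and all utilities in $[-1,1]$. Exact transformations are $0$-accurate.

The grid constraints have $d=n+N$. The transformation of Blocki et al. has $d=n$ and at most $2^k+2n$ inequalities.

**Inputs.** A transformation may depend on $G$ in any way, and may have arbitrary real coefficients. We do not limit the time needed to construct it. Like the transformation of Blocki et al., it may not depend on the utilities.

## 3 A Lower Bound on the Number of Variables

Call $G$ *admissible* if it has no cycle of length four or six and every resource has a *private target*, one that it alone may audit.

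**Theorem 1.** *There is an absolute constant $c>0$ with the following property. If $G$ is admissible and $0\le\epsilon\le 1/(128nN^4)$, then every $\epsilon$-accurate transformation of $G$ with $d$ variables and $m$ inequalities satisfies*
$$d\ge \frac{cN}{\log^9(m+n)}.$$

**Corollary 1.** *For every prime $q$ there is an explicit admissible graph with $n=2q^3$ targets and $N=\Theta(n^{4/3})$ edges. For $\epsilon$-accurate transformations of these graphs, with $\epsilon$ as in Theorem 1:*

- *if $m=n^{O(1)}$, then $d=\Omega(n^{4/3}/\log^9 n)$;*
- *if $d=O(n^{4/3-\delta})$ for a fixed $\delta>0$, then $m\ge2^{\Omega(n^{\delta/9})}$.*

*Proof.* We use a graph of Wenger (1991). The resources are the points of $\mathbb F_q^3$. Each of the $q^3$ lines with a direction of the form $(1,z,z^2)$ is a target, which its points may audit. Add a private target for each point, so that $N=q^4+q^3$.

Two lines meet at most once, so there is no 4-cycle. A 6-cycle would be a triangle whose sides have three different directions. These directions would be linearly dependent, contrary to the Vandermonde determinant. Now apply Theorem 1. ∎

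The proof of Theorem 1 has three steps. A transformation splits the slack of each valid constraint into nonnegative vectors that lie essentially in a space of dimension $d+1$. For suitable constraints, all of these vectors have simple supports. Vectors with such supports must then span a large space.

### 3.1 Extracting Slack Vectors

Fix an admissible graph and one private target for each resource. Let $T_0$ be the set of remaining targets. Let $E$ be the set of edges $(t,s)$ such that $t\in T_0$ and $s$ has at least two neighbors in $T_0$. Then $|E|\ge N-2k$.

For $Y\subseteq T_0$, let $\bar Y$ consist of $Y$ and the fixed private targets of the resources in $\Gamma(Y)$. Only those resources can audit $\bar Y$, so
$$f_Y(p):=|\Gamma(Y)|-\sum_{t_i\in \bar Y}p_i\ \ge 0\qquad\text{on }\mathcal P .$$
For $e=(t,s)\in E$, let $p^e\in\mathcal P$ be the coverage vector obtained when $s$ audits $t$ and every other resource audits its private target. Define $\sigma_Y\in\{0,1\}^E$ by
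$$\sigma_Y(t,s):=f_Y(p^{(t,s)})=\mathbf 1[s\in\Gamma(Y)]-\mathbf 1[t\in Y].$$

Put $\gamma=1/(4N^2)$. For positive integers $r$ and $M$, an *$(r,M)$-representation* consists of a subspace $V\subseteq\mathbb R^E$ of dimension at most $r$ and a family $\mathcal F$ of at most $M$ subsets of $E$. For every $Y\subseteq T_0$ there must be vectors $v_{Y,1},\dots,v_{Y,N}\in[0,2]^E$ such that:

- **(R1)** the support of each belongs to $\mathcal F$ and is contained in the support of $\sigma_Y$;
- **(R2)** each is within $\gamma$ of $V$ in the maximum norm;
- **(R3)** their sum is within $2N\gamma$ of $\sigma_Y$ in the maximum norm.

**Lemma 1.** *A transformation as in Theorem 1 yields a $(d+1,m+2)$-representation.*

*Proof Sketch.* In the exact case, lift each $p^e$ to a point of $\mathcal Q$. Each inequality of $\mathcal Q$ has a vector of slacks at these points, and all these vectors lie in a space of dimension at most $d+1$. By Farkas' lemma, $\sigma_Y$ is a nonnegative combination of them and the all-ones vector. In the approximate case we discard small entries. The full proof is in the appendix. ∎

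### 3.2 Localizing the Slack Vectors

**Lemma 2.** *Let $\mathcal F$ be a family of at most $M$ subsets of $E$, and let $\ell=\lceil\log_2M\rceil+1$. For every $(t,s)\in E$ there is $Y\subseteq T_0$ with $Y\cap\Gamma(s)=\{t\}$ and the following property. If $F\in\mathcal F$ is contained in the support of $\sigma_Y$, then the resources other than $s$ that $F$ touches are covered by at most $\ell-1$ sets $\Gamma(\omega)$, $\omega\in T_0$, none of which contains $s$.*

*Proof.* Let $\Omega$ be the set of targets in $T_0$ that share a resource with $t$ and are not adjacent to $s$. Form $Y$ from $\{t\}$ by adding each member of $\Omega$ on an independent fair coin toss. Then $Y\cap\Gamma(s)=\{t\}$.

Consider an edge $f=(t',s')\in E$ with $s'\ne s$ such that $\sigma_Y(f)=1$ for some outcome. We assign it a *witness* in $\Omega$.

- Suppose that $s'\in\Gamma(t)$. Then $t'\ne t$, and $t'\in\Omega$ because there is no 4-cycle. The witness is $t'$. The event $\sigma_Y(f)=1$ requires $t'\notin Y$.
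- Suppose that $s'\notin\Gamma(t)$. Then $s'$ has a neighbor $\omega\in\Omega$. This neighbor is unique: two of them would give a 4-cycle if they shared the same resource with $t$, and a 6-cycle otherwise. The witness is $\omega$. The event $\sigma_Y(f)=1$ requires $\omega\in Y$.

In both cases the witness is adjacent to $s'$ and not to $s$, and $\sigma_Y(f)=1$ fixes the outcome of its coin. A set $F$ with at least $\ell$ distinct witnesses therefore lies in the support of $\sigma_Y$ with probability at most $2^{-\ell}\le1/(2M)$. By the union bound, there is an outcome in which no such member of $\mathcal F$ does. For that outcome, the witnesses give the required cover. ∎

### 3.3 The Rank of Anchored Vectors

Let $X=\bigoplus_{s\in S}X_s$ be an orthogonal sum of finite-dimensional Euclidean spaces, and write $v[s]$ for the component of $v$ in $X_s$. Let $(B_\alpha)$ be a finite family of subsets of $S$ such that $|B_\alpha\cap B_\beta|\le1$ for $\alpha\ne\beta$. A vector is *$\ell$-anchored at $s$* if its components vanish outside the union of $\{s\}$ and at most $\ell-1$ sets $B_\alpha$, none of which contains $s$.

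The sets $B_\alpha$ may be large, and an anchored vector may have almost all of its weight on them. The next lemma shows that this weight cannot be used to lower the rank by much.

**Lemma 3.** *Let $v_1,\dots,v_J\in X$, where $v_i$ is $\ell$-anchored at $s(i)$. Let $r\ge1$ and $\Lambda\ge3$, and suppose that:*

1. *$\sum_{i:\,s(i)=s}v_i[s]\,v_i[s]^{\top}\succeq I$ on $X_s$, for every $s$;*
2. *$\sum_i\|v_i\|^2\le\Lambda$;*
3. *the matrix with columns $v_i$ is within Frobenius distance $1/2$ of a matrix of rank at most $r$.*

*Then $\dim X\le 2^{19}\,\ell^8\,r\ln\Lambda$.*

*Proof Sketch.* Split each vector into pieces, one for each of its sets, and charge each set a log-determinant cost for the pieces that it holds. We may also shrink all the vectors, or delete directions from the spaces $X_s$, each at a price. At minimum total cost, pieces on different sets are nearly orthogonal on average, and pieces of the same vector cannot hide their cost by cancelling. With the rank assumption, this shows that shrinking never pays. Without shrinking, the anchors force a cost proportional to $\dim X$. The full proof is in the appendix. ∎

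**Lemma 4.** *If an admissible graph has an $(r,M)$-representation, then $|E|\le 2^{19}\ell^8r\ln(16N^4)$, where $\ell=\lceil\log_2M\rceil+1$.*

*Proof.* Let $X=\mathbb R^E$, and let $X_s$ be spanned by the edges of $E$ at $s$. Use the family of sets $\Gamma(t)$, $t\in T_0$. Two of them share at most one resource, since there is no 4-cycle.

For each $e=(t,s)\in E$, take the set $Y(e)$ given by Lemma 2. By (R1), the $N$ vectors $2\sqrt N\,v_{Y(e),j}$ are $\ell$-anchored at $s$. We apply Lemma 3 to all of these vectors.

There are at most $N^2$ vectors, each with at most $N$ entries of size at most $4\sqrt N$. Condition 2 thus holds with $\Lambda=16N^4$. By (R2), their squared distances to $V$ sum to at most $N^3\cdot4N\gamma^2=1/4$, which gives condition 3.

For condition 1, fix $s$ with $X_s\ne0$, so that $\dim X_s\ge2$. Let $Z$ be the square matrix with columns $\sum_jv_{Y(e),j}[s]$, for the edges $e\in E$ at $s$. The corresponding vectors $\sigma_{Y(e)}[s]$ form the matrix $\mathbf 1\mathbf 1^{\top}-I$, whose singular values are all at least $1$. By (R3), $Z$ differs from this matrix by at most $1/(2N)$ in each entry, and hence by at most $1/2$ in operator norm. Thus $ZZ^{\top}\succeq I/4$. By Cauchy–Schwarz,
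$$4N\sum_{e\text{ at }s}\ \sum_jv_{Y(e),j}[s]\,v_{Y(e),j}[s]^{\top}\ \succeq\ 4ZZ^{\top}\ \succeq\ I.\qquad ∎$$

*Proof of Theorem 1.* Lemmas 1 and 4, with $N\le n^2$, give $|E|=O(d\log^9(m+n))$. Finally, $N\le|E|+2k\le |E|+2d$. ∎

**Why Are Conditions on the Graph Needed?** If every resource may audit every target in $T_0$, then $\mathcal P$ is the part of the cube where $\sum_ip_i\le k$. No auxiliary variables are needed, although $N$ may be quadratic in $n$. If we instead delete the private targets from the graph in Corollary 1, the graph becomes regular and has a perfect matching. Then $\mathcal P$ is the whole cube. So neither condition can simply be dropped.

### 3.4 Second-Order Cone Constraints

Blocki et al. handle target-specific punishments by second-order cone programming, so it is natural to allow such constraints in a transformation. They have the form $\|A_ju+b_j\|_2\le c_j^{\top}u+d_j$ and include linear inequalities. We count each as one constraint, whatever its dimension.

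**Theorem 2.** *Let $G$ be admissible. Suppose that $\mathcal Q\subseteq\mathbb R^d$ is defined by linear equations and $m$ second-order cone constraints, and that its projection onto the first $n$ coordinates is $\mathcal P$. Then $d=\Omega(N/\log^9(m+n))$.*

*Proof Sketch.* A cone constraint gives infinitely many slack vectors, but they have at most $N+2$ different supports. This yields a $(d+1,\,m(N+2)+2)$-representation, to which Lemma 4 applies. The full proof is in the appendix. ∎

## 4 Transformations with Fewer Variables

Some saving is always possible. Applying the transformation of Blocki et al. to groups of resources interpolates between their formulation and the grid constraints.

**Theorem 3.** *For every graph $G$ and integer $b\ge1$, there is an exact transformation with $n(\lceil k/b\rceil+1)$ variables and at most $\lceil k/b\rceil(2^b+n)+n$ inequalities.*

*Proof.* Partition $S$ into $\lceil k/b\rceil$ groups $S_h$ of size at most $b$. Introduce variables $y_i^h\ge0$, and impose $p_i=\sum_hy_i^h\le1$ and
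$$\sum_{i:\ \Gamma(t_i)\cap S_h\subseteq L}y_i^h\le|L|\qquad\text{for all }h\text{ and all }L\subseteq S_h.$$
A solution of the grid constraints satisfies these with $y_i^h=\sum_{s_j\in S_h}p_i^j$. Conversely, these are Hall's conditions for group $S_h$ to meet the demands $y^h_i$. The max-flow min-cut theorem therefore provides values $p_i^j$ within each group, and together they satisfy the grid constraints. ∎

With $b=\lceil\log_2n\rceil$, we get $O(n+nk/\log n)$ variables and polynomially many constraints.

A power of the logarithm is also necessary in Theorem 1. Take $2^{q^3}$ disjoint copies of the graph in Corollary 1, and apply the transformation of Blocki et al. to each copy. The resulting graph is admissible, with $N=\Theta(n\log^{1/3}n)$, and the transformation has $d=n$ and $m=O(n^2)$. Hence the exponent $9$ cannot be replaced by any number below $1/3$.

For admissible graphs and polynomially many constraints, our results determine the number of variables up to a polylogarithmic factor. For arbitrary graphs, the worst case lies between $\Omega(n^{4/3}/\log^9n)$ and $O(n^2/\log n)$, and we leave this gap open. Our bounds do not restrict methods that choose their variables after seeing the payoffs.

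## Appendix: Missing Proofs

### Proof of Lemma 1

*Accuracy controls the feasible region.* For $y\in[0,1]^n$, consider the game with $a=1$ and
$$U_A^u(t_i)=y_i,\quad U_A^a(t_i)=y_i-1,\quad U_D^u(t_i)=-y_i,\quad U_D^a(t_i)=1-y_i.$$
If $t_*$ is a best response to $(p,x)$, then for every $i$,
$$p_i-y_i\ \ge\ p_*-y_*+x(p_*-p_i)\ \ge\ p_*-y_*-x.$$
The right side is the defender's utility. This utility is thus at most $\min_i(p_i-y_i)$, with equality when $x=0$. Over any nonempty compact set of coverage vectors, the value is therefore $\max_p\min_i(p_i-y_i)$. Taking $y$ in the projection of $\mathcal Q$, and then in $\mathcal P$, gives two facts:

- **(A)** every coverage vector of $\mathcal Q$ is at most $p+\epsilon\mathbf 1$ for some $p\in\mathcal P$;
- **(B)** for each $e\in E$, some point $u^e\in\mathcal Q$ has coverage vector $\tilde p^e\ge p^e-\epsilon\mathbf 1$.

By (A), the function $f_Y+n\epsilon$ is nonnegative on $\mathcal Q$, and the coordinates of $\tilde p^e$ sum to at most $k+n\epsilon$. The coordinates of $p^e$ sum to $k$. Together with (B), this shows that the sum of $\tilde p^e-p^e$ over any set of targets lies in $[-n\epsilon,2n\epsilon]$.

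Put $\tilde\sigma_Y(e)=f_Y(\tilde p^e)+n\epsilon$ and $\theta=\gamma/2$. Then
$$\|\tilde\sigma_Y-\sigma_Y\|_\infty\le2n\epsilon\le\frac1{64N^4}=\theta^2 .$$

*Decomposing the slack.* Let $V$ consist of the vectors $(g(u^e))_{e\in E}$, where $g$ ranges over affine functions on $\mathbb R^d$. Then $\dim V\le d+1$. Let $z_j\in V$ list the slacks of the $j$th inequality of $\mathcal Q$ at the points $u^e$, and let $z_0=\mathbf 1$. All of these vectors are nonnegative.

By the affine form of Farkas' lemma, $\tilde\sigma_Y=\sum_{j=0}^m\lambda_jz_j$ with $\lambda_j\ge0$. By Carathéodory's theorem for cones, we may assume that at most $|E|\le N$ terms are nonzero. Each term has entries in $[0,2]$.

Obtain $z_j'$ from $z_j$ by setting to zero the entries smaller than $\theta\|z_j\|_\infty$. Let $\mathcal F$ consist of the empty set and the supports of $z_0',\dots,z_m'$. We replace each term $\lambda_jz_j$ as follows.

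- If the support of $z'_j$ lies in that of $\sigma_Y$, use $\lambda_jz_j'$. Each entry changes by at most $2\theta=\gamma$.
- Otherwise, use $0$. In this case some $e$ has $\sigma_Y(e)=0$ and $\theta\|\lambda_jz_j\|_\infty\le\lambda_jz_j(e)\le\tilde\sigma_Y(e)\le\theta^2$. Each entry thus changes by at most $\theta$.

Pad the list with zero vectors to length $N$. It satisfies (R1) and (R2). Its sum is within $N\gamma+\theta^2\le2N\gamma$ of $\sigma_Y$, which is (R3). ∎

### Proof of Lemma 3

Add every singleton $\{s\}$ to the family $(B_\alpha)$ under a new index. Sets with different indices still share at most one element. Give each $v_i$ a list $\mathcal L_i$ of at most $\ell$ indices: that of the new singleton $\{s(i)\}$, and those of the sets in the definition of anchoring. Write $X_B=\bigoplus_{s\in B}X_s$, and put
$$\mu=\frac1{2304\,\ell^5},\qquad \eta=96\,\ell^3r .$$

**Step 1: The potential.** A *configuration* consists of:

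- a scale $\kappa\in(0,1]$;
- a subspace $U=\bigoplus_sU_s$ with $U_s\subseteq X_s$, where $P$ denotes the orthogonal projector onto $U^\perp$;
- pieces $w_{i\alpha}\in X_{B_\alpha}\cap U^\perp$, for $\alpha\in\mathcal L_i$, such that $\sum_{\alpha\in\mathcal L_i}w_{i\alpha}=\kappa Pv_i$ for every $i$.

Let $W_\alpha$ be the matrix whose $i$th column is $w_{i\alpha}$, or zero if $\alpha\notin\mathcal L_i$. Let $C_\alpha=W_\alpha W_\alpha^{\top}$. The cost of the configuration is
$$\Phi=\sum_\alpha\ln\det(I+C_\alpha)+\mu\dim U+2\eta\ln(1/\kappa).$$

One configuration takes $U=0$ and $\kappa=\Lambda^{-1/2}$, and splits each vector into pieces with disjoint supports. Since $\ln\det(I+C)\le\operatorname{tr}C$, its cost satisfies
$$\Phi\le1+\eta\ln\Lambda. \tag{1}$$

All terms of $\Phi$ are nonnegative. On a sublevel set, $\kappa$ is bounded away from zero, and the pieces are bounded because $\ln\det(I+C)\ge\ln(1+\operatorname{tr}C)$. The possible projectors $P$ form a compact set, on which $\dim U$ is continuous. So $\Phi$ attains its minimum. Fix a minimizer, and put
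$$H_\alpha=C_\alpha(I+C_\alpha)^{-1},\qquad h=\sum_\alpha\operatorname{tr}H_\alpha,\qquad b_{i\alpha}=(I+C_\alpha)^{-1}w_{i\alpha}.$$
We have $0\preceq H_\alpha\preceq I$. The range of $H_\alpha$ and the vector $b_{i\alpha}$ both lie in $X_{B_\alpha}\cap U^\perp$.

**Step 2: Optimality conditions.** Let $u\in X_s\cap U^\perp$ be a unit vector. Adding $u$ to $U_s$ and projecting all pieces onto $u^\perp$ gives another configuration. By Cramer's rule, this multiplies $\det(I+C_\alpha)$ by
$$u^{\top}(I+C_\alpha)^{-1}u=1-u^{\top}H_\alpha u.$$
Minimality and $\ln(1-y)\le-y$ give $\sum_\alpha u^{\top}H_\alpha u\le\mu$. Each $H_\alpha$ vanishes on $U$. Hence $\sum_\alpha H_\alpha[s]\preceq\mu I$, where $H_\alpha[s]$ is the diagonal block of $H_\alpha$ at $s$.

For $\alpha\ne\beta$, the sets $B_\alpha$ and $B_\beta$ share at most one element. Thus $\operatorname{tr}(H_\alpha H_\beta)=\sum_s\operatorname{tr}(H_\alpha[s]H_\beta[s])$, and
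$$\sum_{\alpha\ne\beta}\operatorname{tr}(H_\alpha H_\beta)\le\sum_s\operatorname{tr}\Bigl[\Bigl(\sum_\alpha H_\alpha[s]\Bigr)^2\Bigr]\le\mu h. \tag{2}$$
Since $\operatorname{tr}H_\alpha^2\le\operatorname{tr}H_\alpha$, it follows that
$$\Bigl\|\sum_\alpha H_\alpha\Bigr\|_F^2\le2h. \tag{3}$$

Next, let $\alpha,\beta\in\mathcal L_i$ be distinct, and let $s\in B_\alpha\cap B_\beta$. We may move any multiple of a vector $u\in X_s\cap U^\perp$ from $w_{i\beta}$ to $w_{i\alpha}$. The derivative of $\Phi$ along this move is $2\langle u,b_{i\alpha}-b_{i\beta}\rangle$, so $b_{i\alpha}[s]=b_{i\beta}[s]$. The vectors $b_{i\alpha}$ therefore glue together: there is $b_i\in X$ such that
$$b_i\text{ agrees with }b_{i\alpha}\text{ on }B_\alpha\text{ for all }\alpha\in\mathcal L_i,\qquad\|b_i\|^2\le\sum_{\alpha\in\mathcal L_i}\|b_{i\alpha}\|^2. \tag{4}$$

We claim that $\kappa=1$. Suppose instead that $\kappa<1$. We may then multiply $\kappa$ and all pieces by any factor close to $1$. The derivative of $\Phi$ along this move is $2h-2\eta$, so
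$$h=\eta=96\,\ell^3r. \tag{5}$$
Steps 3 and 4 derive a contradiction from (5).

Let $A=\sum_\alpha W_\alpha$, whose columns are $\kappa Pv_i$. Since $\kappa P$ is a contraction, condition 3 gives $A=A_0+\Xi$ with $\operatorname{rank}A_0\le r$ and $\|\Xi\|_F\le1/2$.

**Step 3: There are few large eigenvalues.** Let $\nu$ be the total number of eigenvalues of the matrices $C_\alpha$ that are at least $1$, counted with multiplicity. Write singular value decompositions
$$W_\alpha=\sum_j\rho_{\alpha j}\,\xi_{\alpha j}\zeta_{\alpha j}^{\top},\qquad\rho_{\alpha j}>0.$$
For fixed $\alpha$, the vectors $\zeta_{\alpha j}\in\mathbb R^J$ are orthonormal and supported on $\{i:\alpha\in\mathcal L_i\}$. Each $i$ belongs to at most $\ell$ of these sets, so
$$\sum_{\alpha,j}\zeta_{\alpha j}\zeta_{\alpha j}^{\top}\preceq\ell I. \tag{6}$$

Let $K$ be the part of this sum with $\rho_{\alpha j}\ge1$. It has trace $\nu$, rank at most $\nu$, and norm at most $\ell$. Its eigenvalues below $1/2$ contribute at most $\nu/2$ to the trace, so at least $\nu/(2\ell)$ of its eigenvalues are at least $1/2$. Intersect the span of the corresponding eigenvectors with $\ker A_0$. This gives a subspace $\mathcal Z$ with $\dim\mathcal Z\ge\nu/(2\ell)-r$. Every $z\in\mathcal Z$ satisfies
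$$\varphi(z):=\sum_\alpha\|W_\alpha z\|^2\ge z^{\top}Kz\ge\tfrac12\|z\|^2,\qquad \|Az\|^2\le\tfrac14\|z\|^2\le\tfrac12\varphi(z).$$

For $z\in\mathcal Z$, define $g=(g_\alpha)_\alpha$, with one component in $X$ for each index $\alpha$, by
$$g_\alpha=\sum_j\sqrt{1+\rho_{\alpha j}^2}\ \langle\zeta_{\alpha j},z\rangle\,\xi_{\alpha j}.$$
Then $H_\alpha^{1/2}g_\alpha=W_\alpha z$. In particular, the linear map $z\mapsto g$ is injective on $\mathcal Z$. By (6),
$$\|g\|^2\le\ell\|z\|^2+\varphi(z)\le3\ell\,\varphi(z).$$

Let $O$ be the symmetric block matrix with zero diagonal blocks and off-diagonal blocks $H_\alpha^{1/2}H_\beta^{1/2}$. Then
$$g^{\top}Og=\sum_{\alpha\ne\beta}\langle W_\alpha z,W_\beta z\rangle=\|Az\|^2-\varphi(z)\le-\frac{\varphi(z)}2\le-\frac{\|g\|^2}{6\ell}.$$
By the Courant–Fischer theorem, $O$ has at least $\dim\mathcal Z$ eigenvalues that are at most $-1/(6\ell)$. By (2), $\|O\|_F^2\le\mu h$. Hence $\dim\mathcal Z\le36\ell^2\mu h$, and so $\nu\le2\ell r+72\ell^3\mu h$. Using (5) and the value of $\mu$, we obtain
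$$r+\nu\le3\ell r+\frac h{32\ell^2}=\frac h{16\ell^2}. \tag{7}$$

**Step 4: The small eigenvalues force a larger rank.** Let $\Pi_\alpha$ be the spectral projector of $C_\alpha$ for the eigenvalues that are at least $1$. Put
$$A'=\sum_\alpha(I-\Pi_\alpha)W_\alpha,$$
and let $a_i'$ be its $i$th column. Below, $\lambda$ ranges over the eigenvalues of all the matrices $C_\alpha$.

Each vector $(I-\Pi_\alpha)w_{i\alpha}$ lies in $X_{B_\alpha}$. So (4) gives
$$\sum_i\langle b_i,a_i'\rangle=\sum_\alpha\operatorname{tr}\bigl[(I+C_\alpha)^{-1}(I-\Pi_\alpha)C_\alpha\bigr]=\sum_{\lambda<1}\frac\lambda{1+\lambda}\ge h-\nu$$
and
$$\sum_i\|b_i\|^2\le\sum_\lambda\frac\lambda{(1+\lambda)^2}\le h.$$
By Cauchy–Schwarz and (7),
$$\|A'\|_F^2\ge\frac{(h-\nu)^2}h\ge\Bigl(\frac{15}{16}\Bigr)^2h>0.87\,h. \tag{8}$$

We now bound the same norm from above. Each $a_i'$ is a sum of at most $\ell$ terms, and $\lambda\le2\lambda/(1+\lambda)$ for $0\le\lambda<1$. Therefore
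$$A'A'^{\top}\preceq\ell\sum_\alpha(I-\Pi_\alpha)C_\alpha\preceq2\ell\sum_\alpha H_\alpha .$$
The matrix $A'-\Xi=A_0-\sum_\alpha\Pi_\alpha W_\alpha$ has rank at most $r+\nu$. Let $\Pi$ be the orthogonal projector onto its column space. By Cauchy–Schwarz, (3) and (7),
$$\|A'\|_F^2=\operatorname{tr}(\Pi A'A'^{\top})+\|(I-\Pi)\Xi\|_F^2\le2\ell\sqrt{(r+\nu)\cdot2h}+\frac14\le\frac h{\sqrt2}+\frac14.$$
Since $h\ge96$, this contradicts (8). Hence $\kappa=1$.

**Step 5: The cost of the anchors.** If $s(i)=s$, the new singleton $\{s\}$ is the only set in the list of $v_i$ that contains $s$. Since $\kappa=1$, its piece equals $Pv_i[s]$. By condition 1, $C_{\{s\}}$ dominates the orthogonal projector onto $X_s\cap U^\perp$. Consequently,
$$\Phi\ge(\dim X-\dim U)\ln2+\mu\dim U\ge\mu\dim X .$$
Comparing with (1) gives
$$\dim X\le\frac{1+\eta\ln\Lambda}{\mu}\le 2304\cdot192\,\ell^8r\ln\Lambda\le2^{19}\ell^8r\ln\Lambda.\qquad ∎$$

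### Proof of Theorem 2

Write the $j$th constraint as $\phi_j(u)\in\mathcal K_j$, where $\phi_j$ is affine and $\mathcal K_j=\{(y_0,y):\|y\|_2\le y_0\}$. We regard a linear inequality as the case $\mathcal K_j=\mathbb R_{\ge0}$. We work inside the affine hull of $\mathcal Q$.

We first make the system strictly feasible. If $\phi_j(\mathcal Q)$ misses the interior of $\mathcal K_j$, it is a convex subset of the boundary, so it lies on one ray. On the affine hull, the constraint is then equivalent to one linear inequality, and we replace it by that inequality. We drop every linear inequality that is tight on all of $\mathcal Q$, since it holds on the whole affine hull. Each remaining constraint is strictly satisfied at some point of $\mathcal Q$. The average of these points satisfies all of them strictly.

The conic duality theorem states that a strictly feasible conic program with a finite optimal value has a dual solution attaining that value (Ben-Tal and Nemirovski 2001). Apply it to the minimization of $f_Y$, which is nonnegative on $\mathcal Q$. The cones $\mathcal K_j$ are self-dual, so on $\mathcal Q$ we obtain
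$$f_Y=\lambda_0+\sum_j\langle\psi_j,\phi_j(\cdot)\rangle,\qquad\lambda_0\ge0,\quad\psi_j\in\mathcal K_j .$$

Lift each $p^e$ to a point $u^e\in\mathcal Q$, and define $V$ as in the proof of Lemma 1. Evaluating the identity at these points writes $\sigma_Y$ as a sum of nonnegative vectors in $V$. By Carathéodory's theorem, nonnegative multiples of at most $N$ of them suffice. These multiples have entries in $[0,1]$, and their supports lie in that of $\sigma_Y$.

It remains to count the possible supports. For $\psi\in\mathcal K_j$, the zero set of $\langle\psi,\cdot\rangle$ in $\mathcal K_j$ is the whole cone, the origin, or one ray. At most $N$ rays contain a nonzero point $\phi_j(u^e)$. So the $j$th constraint produces at most $N+2$ supports over all choices of $Y$. Adding $E$ and the empty set gives a $(d+1,\,m(N+2)+2)$-representation. Lemma 4 now yields $N\le|E|+2k=O(d\log^9(m+n))$. ∎
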